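# Sharp Model Consistency of Early-Stopped Dual Ascent for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative regularization method is model consistent if its early-stopped iterate has the same low-complexity structure as the ground truth. Gao, Molinari, Villa and Liang proved this for dual gradient descent, assuming a nondegenerate dual limit and a noise level below an unspecified bound. We find the exact noise threshold for matrix completion, where the structure is the rank. Let each entry of an incoherent $n\times n$ matrix of rank $r$ be observed with probability $p$ and noise variance $\sigma^2$, with $np$ at least a fixed polynomial in $r$ and $\log n$. Stopped by a rule that uses neither $r$ nor $\sigma$, the method recovers the rank when the smallest nonzero singular value exceeds $\sigma\sqrt{n/p}$ by any fixed factor greater than one. Below this threshold no procedure is consistent. We also find the first model consistent iteration and the exact leading term of the error. No bound on the condition number is needed. The proof shows that the method behaves as if it were run on a fully observed oracle matrix.

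**Keywords.** Iterative regularization, dual gradient descent, model consistency, matrix completion, phase transition.

## 1 Introduction

Matrix completion is the linear inverse problem of recovering $M\in\mathbb R^{n\times n}$, of unknown rank $r$, from

$$y=P_\Omega(M+\xi).$$

Here $P_\Omega$ keeps the entries in a random set $\Omega$, which contains each entry with probability $p$. The noise $\xi$ has entries of variance $\sigma^2$. Writing $s_i(\cdot)$ for the $i$-th singular value, we define the noise level and the signal-to-noise ratios by

$$\delta=\sigma\sqrt{n/p},\qquad \vartheta_i=s_i(M)/\delta .$$

### 1.1 Regularization

Variational regularization penalizes the data misfit with the nuclear norm. Iterative regularization instead applies dual gradient descent (DGD) to

$$\min_X\ \tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{subject to}\quad P_\Omega X=y, \tag{1}$$

and stops before the noise is fitted. For this problem DGD is the singular value thresholding algorithm of Cai, Candès and Shen [3].

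### 1.2 Model consistency

An iterate is *model consistent* if it has rank $r$. Gao, Molinari, Villa and Liang [1] prove model consistency of DGD for partly smooth regularizers, in parallel with the variational theory of [2]. They assume that the noiseless dual iterates have a nondegenerate limit, and they point out that their proof gives no admissible noise level. Their error analysis needs an affine model, so it covers matrix completion only experimentally.

This leaves three questions. How much noise can early stopping tolerate? When should one stop? Could another method do better?

### 1.3 Related work

**Iterative regularization.** Stability of DGD is studied in [4]. For orthogonal designs, Bregman iterations act as firm or hard thresholding [5]. For the $\ell_1$ norm they reach an oracle estimator under an irrepresentable condition [6]. That the iterates for (1) have low rank is reported in [3] as an empirical fact.

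**Noisy matrix completion.** Chen, Chi, Fan, Ma and Yan [7] show that the variational solution is almost of rank $r$. A debiased version [8] attains the error of an oracle that knows the tangent space [9]. Their conditions deteriorate polynomially with the condition number $s_1(M)/s_r(M)$, and require $\vartheta_r$ to be at least of order $\sqrt{\log n}$. Without noise, recovery free of the condition number is known [10], now at the optimal sample size [11].

**Spectral thresholds.** The value $\vartheta=1$ is the Baik–Ben Arous–Péché threshold for a fully observed matrix [12, 13]. The risk of hard thresholding in that model is computed in [14]. Thresholds for spectral methods with missing entries appear in [15, 16]. They involve the size of $M$ itself, because subsampling a strong component creates noise that hides the weak ones.

**Techniques.** Our walk count adapts Füredi and Komlós [17]. Entrywise moment bounds for powers of sparse matrices are used in [18, 10], and tree expansions in [19, 20]. We assemble such bounds into a single norm that is invariant under the iteration, and use it in place of leave-one-out arguments.

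### 1.4 Contribution of this work

Suppose that $M$ is $\mu$-incoherent and $np\ge\mu^2r^6\log^{C_0}n$. The condition number is arbitrary.

- DGD follows the path it would take on the inaccessible matrix $O=M+p^{-1}P_\Omega\xi$ (Theorem 4.1). No nondegeneracy is assumed.
- With a data-driven stopping rule, DGD returns the number of $\vartheta_i$ above $1$. When $\vartheta_r>1$, we also identify the start of the model consistency interval (Theorem 4.2).
- No procedure is consistent below this threshold (Proposition 4.3).
- Above the threshold, the squared error is asymptotically $\delta^2\sum_i(2+3\vartheta_i^{-2})$ (Theorem 5.1). For strong signals this is the oracle error, reached without debiasing.

**Paper organization.** Section 2 builds the invariant norm and locates the singular values of $O$. Section 3 gives the algorithm. Section 4 treats model consistency and Section 5 the regularization error.

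## 2 Mathematical background

### 2.1 Notation and definitions

The following assumptions hold throughout.

- **(A1)** $M$ is deterministic, of rank $r\ge1$. Every row of its two $n\times r$ matrices of singular vectors has squared norm at most $\mu r/n$.
- **(A2)** The indicators $\omega_{ij}\sim\mathrm{Bernoulli}(p)$ of $\Omega$ and the $\xi_{ij}$ are all independent. Moreover $\mathbb E\xi_{ij}=0$, $\mathbb E\xi_{ij}^2=\sigma^2>0$, and $\mathbb E|\xi_{ij}|^q\le(bq\sigma)^q$ for all $q\ge1$, with $b\ge1$ fixed.
- **(A3)** $np\ge\mu^2r^6\log^{C_0}n$ for a large absolute constant $C_0$, and $n\ge n_0(b)$.

Limits are taken as $n\to\infty$, and everything except $b$ may depend on $n$. Put

$$\epsilon=\frac1{\log n},\qquad \nu=(2+\epsilon)\delta,\qquad \zeta=\frac{\mu r}{\sqrt{np}}\le r^{-2}\log^{-C_0/2}n,$$

$$H_{ij}=\omega_{ij}/p-1,\qquad N_{ij}=\omega_{ij}\xi_{ij}/p,\qquad O=M+N .$$

The letter $C$ denotes absolute constants. We write $A\lesssim B$ if $A\le(\log n)^CB$, using the semidefinite order for matrices. These exponents never depend on $C_0$, or on the constant $C_1$ chosen in Section 4.

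In the rest of this section and in the proof of Theorem 4.1, each $n\times n$ matrix $A$ is replaced by its symmetric dilation $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, under the same name. This doubles ranks and squared Frobenius norms. The projector $P_M$ onto the range of $M$ then has diagonal entries at most $\mu r/n$.

We write $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product, and use two standard facts.

- A 1-Lipschitz real function acts on symmetric matrices as a 1-Lipschitz map in Frobenius norm.
- If $A,B\succeq0$, then $A\circ B\succeq0$ and $\|A\circ B\|\le\|B\|\max_iA_{ii}$ (Schur).

For $K\succ0$, put $J=K^{-1/2}$ and $\|A\|_K=\|JAJ^{-1}\|$. Then $\|A\|_K\le c$ if and only if $AKA^\top\preceq c^2K$. For symmetric $A$ we have $\|A\|\le\|A\|_K$, since $\|A\|$ is the spectral radius.

### 2.2 An invariant norm

**Lemma 2.1.** Take a rooted tree with $m$ edges, built by attaching $w$ paths in turn, each to a vertex already present. Let each edge carry one of the matrices $H/(2\sqrt{n/p})$ and $N/(2\delta)$. For a labelling $\iota$ of the vertices by $\{1,\dots,2n\}$, let $\Phi(\iota)$ be the product of the corresponding entries. If $\varkappa=b^3(m+1)^6/\sqrt{np}\le1/2$, then for a fixed root label,

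$$\sum_\iota|\mathbb E\Phi(\iota)|\le(m+1)^w\sum_{x\ge0}\varkappa^x\le2(m+1)^w .$$

The term of index $x$ bounds the contribution of labellings with $1+(m-x)/2$ distinct labels.

*Proof.* Traverse the paths in order. Call a step *new* if it reaches a label not seen before. The $v$ new steps form a tree $\mathbb S$ on the labels. For the expectation to be nonzero, each edge of $\mathbb S$ must be traversed a second time. Call these $v$ second traversals *returns*, and the other $x=m-2v$ steps *extra*.

Name the labels in order of first appearance, and count the resulting patterns. The positions and endpoints of the extra steps can be chosen in at most $(m+1)^{2x}$ ways. The types of the other steps can be chosen in at most $2^m$ ways.

The extra steps cut the paths into at most $w+x$ segments. Within a segment, the edges created in it and not yet returned form a path ending at the current label. If that path is nonempty, a return must use its last edge, since all other edges of $\mathbb S$ at the current label have been returned.

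The returns made while that path is empty form a walk without repeated edges in the part of $\mathbb S$ built before the segment. Such a walk is determined by its endpoint. So there are at most $2^m(m+1)^{w+3x}$ patterns.

The diagonal blocks vanish, so each pattern has at most $n^v$ contributing labellings. By (A2), an entry used $q\ge2$ times contributes at most $p(2\sqrt{np})^{-q}(bq)^{3(q-2)}$. There are at least $v$ distinct entries, and the numbers $q-2$ sum to at most $x$. Hence a pattern contributes at most $2^{-m}(np)^{-x/2}(bm)^{3x}$. Summing over patterns gives the claim. ∎

**Proposition 2.2 (Invariant norm).** Let $L=\lceil50\log^2n\rceil$. With probability at least $1-n^{-10}$, we have $\|(N/\nu)^L\|\le1/n$, and there is $K\succ0$ such that

$$P_M\preceq K\lesssim I,\qquad K\circ K\lesssim\frac{\mu r}nK,\qquad HKH\lesssim\frac npK,\qquad NKN\preceq\nu^2K. \tag{2}$$

The last inequality has no logarithmic loss. This is the source of the sharp threshold.

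*Proof.* Put $g=N/\nu$ and $h=H/(4\sqrt{n/p})$. Lemma 2.1 for a single path gives

$$\mathbb E\operatorname{tr}g^{2L}\le4n(2L+1)(1+\epsilon/2)^{-2L}\le n^{-23},$$

and the same holds for $h$. Outside an event of probability $2n^{-21}$, we have $\|g^L\|,\|h^L\|\le1/n$. In particular $\|g\|,\|h\|<1$.

Let $K_0=\frac n{2\mu r}(P_M+I/n)$, whose entries have modulus at most $1$. Consider all formal expressions built from $K_0$ by the operations

$$(A,B)\mapsto A\circ B,\qquad A\mapsto ZAZ,\quad Z\in\{h,g,g^2,\dots,g^L\}.$$

Each expression $\mathcal T$ evaluates to a positive semidefinite matrix. Let $|\mathcal T|$ count its operations and occurrences of $K_0$. There are at most $(L+3)^l$ expressions of size $l$. Set $m_0=\lceil\log2n\rceil$ and call $\mathcal T$ *small* if $|\mathcal T|\le m_0$.

*Small expressions.* Expand $(\mathcal T_{ii})^{m_0}$. An entrywise product glues trees at their roots, and a conjugation attaches paths. We obtain a sum of products $\Phi(\iota)$ with deterministic coefficients of modulus at most $1$. The tree has at most $2m_0|\mathcal T|$ paths, each of length at most $L$. Hence

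$$\mathbb E(\mathcal T_{ii})^{m_0}\le2(2m_0^2L+1)^{2m_0|\mathcal T|}.$$

Put $\Theta=e^{15}(L+3)(2m_0^2L+1)^2$ and $\widehat{\mathcal T}=\Theta^{-|\mathcal T|}\mathcal T$. By Markov's inequality and a union bound, outside probability $n^{-13}$ every small $\widehat{\mathcal T}$ has diagonal at most $1$. Its norm is then at most $2n$.

*Large expressions.* On this event, every expression that is not small satisfies

$$\|\widehat{\mathcal T}\|\le(2n)^{|\mathcal T|/m_0}\le e^{|\mathcal T|}.$$

This follows by induction. A conjugation does not increase the norm. By Schur's inequality, neither does an entrywise product with a small expression. For a product of two large expressions, the two bounds multiply.

*Summation.* Put $z=1/(2e\Theta(L+3))$, so that $1/z\lesssim1$, and let $\mathsf K=\sum_{\mathcal T}z^{|\mathcal T|}\mathcal T$. The series converges, with diagonal at most $1$. Sorting expressions by their last operation gives

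$$\mathsf K=z\Big(K_0+\mathsf K\circ\mathsf K+\sum_ZZ\mathsf KZ\Big).$$

So each term in the bracket is $\preceq\mathsf K/z$. Also $\|\mathsf K\|\le z\|K_0\|+z(L+2)\|\mathsf K\|$, which gives $\|\mathsf K\|\le2z\|K_0\|$. Therefore $K'=\frac{2\mu r}{nz}\mathsf K$ satisfies

$$P_M+I/n\preceq K'\preceq4I,\qquad K'\circ K'\lesssim\frac{\mu r}nK',\qquad ZK'Z\lesssim K'.$$

Finally let $K=\sum_{l=0}^{L-1}g^lK'g^l$. Then $K'\preceq K\lesssim K'$, which gives the first three claims in (2). The fourth follows from $gKg=K-K'+g^LK'g^L\preceq K$. ∎

Call a symmetric matrix *tame* if the projector $\Pi$ onto its range satisfies $\|J\Pi\|\lesssim1$. By (2), $\|JP_M\|\le1$, so $M$ is tame.

**Lemma 2.3.** Assume (2), and let each of $A,A'$ be a difference of two tame matrices. Then

$$\|H\circ A\|_K\lesssim\zeta\|JA\|_F,\qquad|\langle H\circ A,A'\rangle|\lesssim\zeta\|A\|_F\|A'\|_F .$$

*Proof.* Let $a_i$ be the columns of $K^{1/2}$, and put $z_i=\sum_jH_{ij}\,a_j\otimes a_j$. The Gram matrix of the $z_i$ is $\Psi=H(K\circ K)H\lesssim(\mu r/p)K$. By (2),

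$$\|a_i\|^2\lesssim\mu r/n,\qquad\|z_i\|\lesssim\zeta,\qquad K\circ\Psi\lesssim\zeta^2K.$$

For vectors $u,v$,

$$u^\top(H\circ A)K^{1/2}v=\Big\langle JAJ\otimes v,\ \sum_iu_i\,a_i\otimes z_i\Big\rangle .$$

The last sum has squared norm $u^\top(K\circ\Psi)u$. Hence $\|H\circ A\|_K\lesssim\zeta\|JAJ\|_F$.

If $A=X-X'$, with range projectors $\Pi,\Pi'$, then

$$A=\Pi A+(I-\Pi)A\Pi'. \tag{3}$$

By tameness and the symmetry of $A$, this gives $\|JAJ\|_F\lesssim\|JA\|_F$, which proves the first claim.

By (3) again, $A=K^{1/2}F_1+F_2K^{1/2}$ with $\|F_1\|_F,\|F_2\|_F\lesssim\|A\|_F$, and similarly for $A'$. Each of the four terms of $\langle H\circ A,A'\rangle$ has one of the forms

$$\sum_i\langle f_i\otimes f_i',z_i\rangle,\qquad\sum_{i,j}H_{ij}\langle f_i\otimes a_i,\,a_j\otimes f_j'\rangle,$$

where $f_i,f_i'$ are rows or columns of these factors. Apply Cauchy–Schwarz, with $\|z_i\|\lesssim\zeta$ and $\|H\|\max_i\|a_i\|^2\lesssim\zeta$. ∎

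### 2.3 Singular values of the oracle matrix

Write $M/\delta=U\Lambda U^\top$, where $U$ has $2r$ orthonormal columns and $\Lambda$ has diagonal entries $\pm\vartheta_i$. Put $R(z)=(z-N/\delta)^{-1}$. Let $m(z)$ be the root of $m+1/m=z$ in the unit disc. Define

$$\chi(\vartheta)=\vartheta+1/\vartheta\ \ (\vartheta\ge1),\qquad\chi(\vartheta)=2\ \ (\vartheta<1).$$

The next lemma is the form of [12, 13] that we need.

**Lemma 2.4.** With probability tending to one, uniformly in $|z|,|z'|\ge2+\epsilon$ and in spectral norm,

$$U^\top R(z)U=m(z)I+o(1/|z|),\qquad U^\top R(z)R(z')U=\frac{m(z)m(z')}{1-m(z)m(z')}I+o(1). \tag{4}$$

Moreover $\max\{s_i(O),2\delta\}=(1+o(1))\,\delta\chi(\vartheta_i)$ uniformly in $i\le r$, where $s_i(O)$ refers to the undilated matrix. For fixed $c>0$, if $\vartheta_i\le1-c$ then $s_i(O)\le\nu$.

*Proof.* Scale so that $\delta=1$. Let $c_l$ be the number of Dyck paths of length $l$, so that $m(z)=\sum_lc_lz^{-l-1}$. For columns $u,u'$ of $U$ and $l<L$, expand $u^\top(N/2)^lu'$ over walks. The coefficients satisfy $|u_iu'_j|\le\mu r/n$.

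In Lemma 2.1, the patterns with $x=0$ are the closed walks coded by Dyck paths. They contribute $2^{-l}c_l\langle u,u'\rangle+O(l^2/n)$ to the mean. The other patterns contribute $\lesssim\zeta$.

Two walks are uncorrelated unless they meet. Rooted at a meeting point, they form a tree of at most four paths. Apply Lemma 2.1 to this tree and to each walk separately. This bounds the variance by $\lesssim n(\mu r/n)^2\le\zeta^2$.

Hence $2^{-l}\,\mathbb E\|U^\top N^lU-c_lI\|\lesssim r\zeta$ for $l<L$. For $l\ge L$ use $\|(N/\nu)^L\|\le1/n$ and $c_l\le2^l$. Together these give

$$\sum_{l\ge0}(l+1)\nu^{-l}\|U^\top N^lU-c_lI\|\to0\quad\text{in probability.}$$

Expanding the resolvents proves (4), since $\frac{m(z)-m(z')}{z'-z}=\frac{m(z)m(z')}{1-m(z)m(z')}$.

Let $z\ge\nu$ be real and $\Gamma=U^\top R(z)U$. By Sylvester's law of inertia, $O$ has as many eigenvalues above $z$ as $\Gamma^{1/2}\Lambda\Gamma^{1/2}$ has above $1$. By (4) and the minimax principle, the eigenvalues of the latter are $\pm(1+o(1))\vartheta_im(z)$. Thus $s_i(O)>z$ if and only if $(1+o(1))\vartheta_im(z)>1$. The remaining claims follow, because $m(z)<1$ and $1/m$ inverts $\chi$ on $[1,\infty)$. ∎

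## 3 Iterative regularization

Let $\mathcal S_\tau$ denote soft thresholding of singular values at level $\tau$.

**Algorithm 1 (DGD).** Choose $\tau\ge\max\{\|M\|,\delta\}$ and $\eta\in(0,1]$. Starting from $Y_0=0$, iterate

$$X_k=\mathcal S_\tau(Y_k),\qquad Y_{k+1}=Y_k+\frac\eta p\,(y-P_\Omega X_k).$$

The algorithm of [1], with strong convexity parameter $\alpha$, is the case $\tau=1/\alpha$ and $\eta=p$. Since $\tau$ may be arbitrarily large, crude upper bounds on $\|M\|$ and $\delta$ are enough to choose it.

**Stopping rule.** We stop at

$$\hat k=\min\big\{k\ge1:\ 2(k+1)\|Y_{k+1}-Y_k\|_F\ge(1-3\epsilon)\,\tau\sqrt n\big\}. \tag{5}$$

**Oracle iteration.** The update can be written as

$$Y_{k+1}=Y_k+\eta(O-X_k)+\eta\,H\circ(M-X_k). \tag{6}$$

Let $\bar X_k$ be the primal iterates obtained by dropping the last term. They have the singular vectors of $O$. A singular value $s$ of $O$ becomes $x_k(s)$, where

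$$v_0=0,\qquad x_k=(v_k-\tau)_+,\qquad v_{k+1}=v_k+\eta(s-x_k).$$

**Lemma 3.1.** If $k\eta s\le\tau$, then $x_k=0$. If $j\eta s\ge\tau$ and $k\ge j$, then

$$v_k\ge\tau,\qquad x_k\ge\tfrac12\min\{s,\,k\eta s-\tau\},\qquad0\le s-x_k\le s(1-\eta)^{k-j}.$$

*Proof.* We have $v_k=k\eta s$ up to and including the first index with $v_k\ge\tau$. At that index $x_k=k\eta s-\tau\le s$. From then on, $s-x_k$ is multiplied by $1-\eta$ at each step. In particular $x_k$ is nondecreasing, and it grows by at least $\eta s/2$ per step while $x_k\le s/2$. ∎

So the oracle iteration is a smoothed hard thresholding of $O$ at the level

$$\lambda_k=\frac\tau{k\eta}.$$

This level stays above the noise edge $2\delta$ up to the index

$$\overline k=\Big\lfloor\frac{(1-2\epsilon)\tau}{2\delta\eta}\Big\rfloor .$$

## 4 Model consistency of iterative regularization

The last term of (6) can initially be far larger than $s_r(M)$, and the dual variable accumulates it. The key point is that its sum over the whole run is small compared with $\tau$, whatever the condition number.

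### 4.1 Comparison with the oracle

**Theorem 4.1 (Oracle comparison).** With probability at least $1-n^{-10}$, the following hold for all admissible $\tau,\eta$ and all $1\le k\le\overline k$.

i) The rank satisfies $\operatorname{rank}X_k\le\#\{i:s_i(O)>(1-\epsilon)\lambda_k\}\le r$, and

$$\|X_k-M\|_F+p^{-1/2}\|P_\Omega(X_k-M)\|_F\le C\sqrt r\,\lambda_k.$$

ii) If $O$ has no singular value in $\big((1-\epsilon)\lambda_k,(1+\epsilon)\lambda_k\big)$, then

$$\operatorname{rank}X_k=\#\{i:s_i(O)>\lambda_k\},\qquad\|X_k-\bar X_k\|_F\le\epsilon\lambda_k .$$

*Proof.* We work on the event of Proposition 2.2, where the argument is deterministic. Scale so that $\tau=1$ and pass to dilations. Then $X_j=f(Y_j)$, with $f(t)=\operatorname{sign}(t)(|t|-1)_+$.

Fix $k$ and put $T=k\eta=1/\lambda_k$. We have $T\nu\le1-3\epsilon/2$ and $\|O\|\le4$. Set

$$\beta=r^{-1/2}\log^{-C_1}n .$$

We first choose $C_1$ large, and then $C_0$ large in terms of $C_1$.

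**Step 1. Splitting the oracle matrix.** Let $P$ be the spectral projector of $O$ for the eigenvalues of modulus greater than $(1-\epsilon)/T$. Put

$$P_\perp=I-P,\qquad M_\star=PO,\qquad N_\star=P_\perp O,\qquad D=M-M_\star=N_\star-N .$$

Since $\|N\|\le\nu$, Weyl's inequality gives $\operatorname{rank}P\le2r$. Hence $\|D\|_F\le4\sqrt r/T$.

Let $O^\sharp$ be the pseudoinverse of $M_\star$. Then $P=MO^\sharp+NPO^\sharp$ and $\nu\|O^\sharp\|\le1-\epsilon/2$, so $\|MO^\sharp\|\le2$. It follows that $\|JP\|\le2+(1-\epsilon/2)\|JP\|$. Thus $M_\star$ is tame.

Next, $D=MP_\perp-NP$ and $\|MP_\perp\|=\|N_\star-NP_\perp\|\le2/T$. Therefore

$$\|JD\|\lesssim1/T,\qquad\|JD\|_F\lesssim\sqrt r/T.$$

The identity $N_\star^l=N^l+\sum_{i<l}N^iDN_\star^{l-1-i}$ now gives $\|(TN_\star)^l\|_K\lesssim(l+1)(1-\epsilon)^l$. With $Z=TN_\star/(1-\epsilon/2)$, define

$$K_\star=P+\sum_{l\ge0}Z^lP_\perp KP_\perp Z^l .$$

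These bounds, with $\|P_\perp\|_K\lesssim1$, show that $K_\star\lesssim K$. Conversely, $K\preceq2PKP+2P_\perp KP_\perp\lesssim K_\star$. Also $ZK_\star Z\preceq K_\star$.

We replace $K$ by $K_\star$ from now on. The conclusions of Lemma 2.3 and the bounds on $JD$ remain valid. In addition,

$$JP=PJ=P,\qquad\|TN_\star\|_K\le1-\epsilon/2 .$$

Define

$$E_i=M_\star-X_i,\qquad e_i=\|E_i\|_F,\qquad Q_i=P_\perp X_i,\qquad W_i=H\circ(D+E_i).$$

Then (6) reads $Y_{i+1}=Y_i+\eta(E_i+N_\star+W_i)$. We will show that

$$\mathcal V_j:=\sqrt{2r}\sum_{i<j}\eta\|W_i\|_K\le\beta/2\qquad(j\le k). \tag{7}$$

In Steps 2–4 we fix $j\le k$ and assume only that $\mathcal V_j\le\beta$.

**Step 2. Rank and tameness.** Write $P_\perp Y_i=S_i+B_i$, where

$$S_i=\sum_{l<i}\eta\,(N_\star+P_\perp W_lP_\perp),\qquad B_0=0,\qquad B_{i+1}=B_i-\eta Q_i+\eta P_\perp W_iP .$$

For $i\le j$, the matrix $S_i$ is symmetric and $\|S_i\|_K\le1-\epsilon/4$.

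Let $(t,u)$ be an eigenpair of $Y_i$ and put $q=P_\perp u$. Then $B_iu=(t-S_i)q$ and $Q_iu=f(t)q$. Hence

$$\langle JB_iu,JQ_iu\rangle\ge|f(t)|\,(|t|-1)\|Jq\|^2=\|JQ_iu\|^2 .$$

Summing over an orthonormal eigenbasis gives $\|J(B_i-\eta Q_i)\|_F\le\|JB_i\|_F$. Since $\|JP_\perp W_iP\|_F\le\sqrt{2r}\|W_i\|_K$, we obtain

$$\|JB_i\|_F\le\beta\qquad(i\le j).$$

In particular $\|P_\perp Y_i\|<1$, so $\operatorname{rank}X_i\le\operatorname{rank}P$.

Let $\Pi_i$ project onto the range of $X_i$, and let $Y_i^\sharp$ be the pseudoinverse of $\Pi_iY_i$. Then $\|Y_i^\sharp\|\le1$ and $P_\perp\Pi_i=B_iY_i^\sharp+S_iP_\perp\Pi_iY_i^\sharp$. This gives $\|JP_\perp\Pi_i\|_F\le4\beta/\epsilon$. So $X_i$ is tame, and $\|N_\star\Pi_i\|_F\lesssim\beta/T$.

Let each of $A,A'$ be a difference of two matrices among $M_\star,X_0,\dots,X_j$. By Lemma 2.3 and (3), there is $\psi\lesssim\beta/T$ such that

$$|\langle H\circ A,A'\rangle|\le\tfrac1{16}\|A\|_F\|A'\|_F,\qquad|\langle N_\star+H\circ D,A\rangle|\le\psi\|A\|_F. \tag{8}$$

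In particular $T\psi\le1$.

**Step 3. Euclidean length of the path.** If $P=0$, all $e_i$ vanish and every bound on them below is trivial. So assume $P\ne0$, which forces $T\ge1/8$. Write $M_\star=\sum_a\varsigma_as_au_au_a^\top$, with signs $\varsigma_a$ and $0<s_a\le4$. Consider the dual objective

$$\phi(Y)=\tfrac12\|f(Y)\|_F^2-\langle M_\star,Y\rangle+\|M_\star\|_*+\tfrac12\|M_\star\|_F^2,\qquad\phi_i=\phi(Y_i).$$

It is convex, with 1-Lipschitz gradient $f(Y)-M_\star$. For $i<j$ and $\Delta_i=X_{i+1}-X_i$, this implies

$$\phi_{i+1}\le\phi_i+\langle\Delta_i-E_i,Y_{i+1}-Y_i\rangle-\tfrac12\|\Delta_i\|_F^2 .$$

Put $w_i=e_i/16+\psi$. Using (8) and maximizing over $\|\Delta_i\|_F$, we get

$$\phi_{i+1}\le\phi_i-\eta e_i^2+\eta e_iw_i+\tfrac{\eta^2}2(e_i+w_i)^2\le\phi_i-\tfrac\eta4e_i^2+17\eta\psi^2. \tag{9}$$

We next prove a Łojasiewicz-type inequality at every scale. The matrix $\Xi=Y_i-X_i$ has norm at most $1$, and

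$$\phi_i=\tfrac12e_i^2+\sum_as_a\pi_a,\qquad\pi_a=u_a^\top(I-\varsigma_a\Xi)u_a\in[0,2].$$

Let superscripts $\pm$ denote positive and negative parts. Since $(I\mp\Xi)X_i^\pm=0$, we have $s_a^2\pi_a\le2\|(M_\star^\pm-X_i^\pm)u_a\|^2$ when $\varsigma_a=\pm1$. Hence $\sum_as_a^2\pi_a\le4e_i^2$, and

$$0\le\phi_i\le\frac{6e_i^2}\theta+\sum_{s_a<\theta}s_a\pi_a\qquad(0<\theta\le4). \tag{10}$$

Define weights $\rho_i$, starting from $\rho_0=1/4$. Let $\theta_i$ be the least element of $\{s_a\}\cup\{4\}$ that is at least $1/\rho_i$. Put $\rho_{i+1}=\rho_i(1+\eta\theta_i/48)$ if $\rho_i<T$, and $\rho_{i+1}=\rho_i$ otherwise. Then $\rho_i\le2T$ always, and $\rho_i\ge(i+1)\eta/48$ for $i<k$. By (9) and (10),

$$\rho_{i+1}\phi_{i+1}\le\rho_i\phi_i-\tfrac\eta8\rho_ie_i^2+2(\rho_{i+1}-\rho_i)\sum_{s_a<1/\rho_i}s_a+34\eta T\psi^2 .$$

When we sum over $i$, each index $a$ contributes at most $4$. Since $\phi_0\le24r$,

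$$\rho_i\phi_i\le Cr\quad(i\le j),\qquad\sum_{i<j}\eta\rho_ie_i^2\le Cr. \tag{11}$$

We also have $\sum_{i<k}\eta/\rho_i\le Cr$. Indeed, the indices with $\rho_i\ge T$ contribute at most $1$. For the others, $\eta/\rho_i\le96(1/\rho_i-1/\rho_{i+1})/\theta_i$, so each value of $\theta_i$ contributes at most $96$. By Cauchy–Schwarz,

$$\sum_{i<j}\eta e_i\le Cr. \tag{12}$$

Finally, the errors are almost monotone. Put

$$\mathcal E_i=\tfrac12e_i^2+\tfrac12\langle H\circ E_i,E_i\rangle+\langle N_\star+H\circ D,E_i\rangle .$$

Firm nonexpansiveness of $f$ and (8) give

$$\mathcal E_{i+1}-\mathcal E_i=-\tfrac1\eta\langle Y_{i+1}-Y_i,\Delta_i\rangle+\tfrac12\|\Delta_i\|_F^2+\tfrac12\langle H\circ\Delta_i,\Delta_i\rangle\le0 .$$

Since $|\mathcal E_i-e_i^2/2|\le e_i^2/32+\psi e_i$, it follows that

$$e_j\le C(e_i+\psi)\qquad(i\le j). \tag{13}$$

**Step 4. Length in the invariant norm.** Fix $i\le j$ and drop this index. Put

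$$G^\pm=X^\pm(I+X^\pm)^{-1},\qquad G_\star^\pm=M_\star^\pm(I+M_\star^\pm)^{-1},\qquad Q_\pm=P_\perp X^\pm .$$

Then $\|G^\pm-G_\star^\pm\|_F\le e$. The identities $X^\pm=\pm YG^\pm$ and $G^\pm=X^\pm(I-G^\pm)$ give

$$Q_\pm=\pm BG^\pm\pm SQ_\pm(I-G^\pm).$$

Hence $\|JQ_\pm\|_F\le4\beta/\epsilon$. Rewrite this equation as

$$Q_\pm\mp SQ_\pm(I-G_\star^\pm)=\pm BG_\star^\pm\pm(B-SQ_\pm)(G^\pm-G_\star^\pm).$$

The linear map on the left has an inverse of norm at most $4/\epsilon$ for $\|J\cdot\|_F$. Put $\gamma_a=s_a/(1+s_a)$ and $R_a=(I-\varsigma_a(1-\gamma_a)S)^{-1}$. Solving for $Q=Q_+-Q_-$ gives

$$Q=\sum_a\gamma_aR_aBu_au_a^\top+F,\qquad\|JF\|_F\lesssim\beta e,\qquad\|R_a\|_K\le4/\epsilon. \tag{14}$$

Let $h_a=JBu_a$ and $h_a'=JR_aBu_a$. The definition of $R_a$ gives $\|h_a'-h_a\|\le(1-\gamma_a)\|h_a'\|$. Squaring,

$$2\langle h_a,h_a'\rangle\ge\|h_a\|^2+\gamma_a(2-\gamma_a)\|h_a'\|^2.$$

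Since $\gamma_a+\eta\le2$, this implies $\|h_a-\eta\gamma_ah_a'\|^2\le(1-\eta\gamma_a)\|h_a\|^2$. Restoring the index, the recursion for $B_i$ yields

$$\|h_{a,i+1}\|\le(1-\eta\gamma_a/2)\|h_{a,i}\|+\eta\|JF_iu_a\|+\eta\|W_i\|_K .$$

Sum over $i<j$ and over the at most $2r$ indices $a$, noting that $h_{a,0}=0$. With (12) and (14), we obtain

$$\sum_{i<j}\eta\|JQ_i\|_F\lesssim r^{3/2}\beta. \tag{15}$$

**Step 5. Closing the induction.** For $i\le j$, Lemma 2.3 gives

$$\|W_i\|_K\lesssim\zeta\big(\sqrt r/T+e_i+\|JQ_i\|_F\big).$$

By (12) and (15), $\mathcal V_j\lesssim\zeta r^{3/2}+\zeta r^2\beta$. For $C_0$ large, the assumption $\mathcal V_j\le\beta$ therefore implies $\mathcal V_j\le\beta/2$.

Moreover $e_j^2\le2\phi_j\le Cr$, $\|JQ_j\|_F\le1$ and $\eta\le T$. Hence $\mathcal V_{j+1}-\mathcal V_j\lesssim\zeta r$, and this increment is at most $\beta/2$. So $\mathcal V_{j+1}\le\beta$. Since $\mathcal V_0=0$, induction proves (7), and Steps 2–4 apply with $j=k$.

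Step 2 gives the rank bound in i). Since $\sum_{i<k}\eta\rho_i\ge T^2/96$, (11) and (13) give $e_k\le C\sqrt r/T$. Thus $A=M-X_k=D+E_k$ satisfies $\|A\|_F\le C\sqrt r/T$. By Lemma 2.3,

$$p^{-1}\|P_\Omega A\|_F^2=\|A\|_F^2+\langle H\circ A,A\rangle\le2\|A\|_F^2 .$$

This proves i).

**Step 6. Comparison with the oracle.** Define $\bar Y_0=0$ and $\bar Y_{i+1}=\bar Y_i+\eta(M_\star-f(\bar Y_i))$. By Lemma 3.1, $f(\bar Y_i)=\bar X_i$ for $i\le k$.

Put $\widetilde Y_i=\bar Y_i+S_i$. The two summands act on orthogonal subspaces and $\|S_i\|<1$, so $f(\widetilde Y_i)=\bar X_i$ too. Therefore

$$Y_{i+1}-\widetilde Y_{i+1}=(\mathrm{id}-\eta f)(Y_i)-(\mathrm{id}-\eta f)(\widetilde Y_i)+\eta(W_i-P_\perp W_iP_\perp).$$

The map $\mathrm{id}-\eta f$ is nonexpansive. Hence

$$\|X_i-\bar X_i\|_F\le\|Y_i-\widetilde Y_i\|_F\le2\mathcal V_k\le\beta\qquad(i\le k). \tag{16}$$

Now assume the gap in ii), so that $s_a\ge(1+\epsilon)/T$ for all $a$. We may again assume $P\neq0$.

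*Case $T\le\log^5n$.* By Lemma 3.1, $\bar X_k$ has $\operatorname{rank}P$ singular values of size at least $\frac12\min\{1/T,\epsilon\}>\beta$. Also $\beta\le\epsilon/T$. So (16) and i) prove ii).

*Case $T>\log^5n$.* Put $i_0=\lceil k/(1+\epsilon)\rceil$, so that $(k-i_0)\eta\ge\epsilon T/4$. For $i\ge i_0$, Lemma 3.1 gives $(\widetilde Y_i-\bar X_i)u_a=\varsigma_au_a$. Since $\mathrm{id}-f$ is nonexpansive, (16) shows that the numbers in (10) satisfy $\sum_a\pi_a\le\beta':=\sqrt{2r}\beta$.

Put $\theta=\log^4n/T$ and $e_*^2=136\psi^2+\beta'\theta^2$. Suppose that $e_i\ge e_*$ for all $i_0\le i<k$. Then (9) and (10) give

$$\phi_{i+1}\le\phi_i-\eta e_i^2/8\le(1-\eta\theta/56)\,\phi_i .$$

Let $i_1=\lfloor(i_0+k)/2\rfloor$. By (11), $\phi_{i_0}\le Cr/T$, so

$$\phi_{i_1}\le(Cr/T)\exp(-\log^3n/C).$$

But $\phi_k\ge0$, so summing the decreases from $i_1$ to $k$ gives

$$\phi_{i_1}\ge\epsilon Te_*^2/C\ge\epsilon\beta'/(CT).$$

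These two bounds are incompatible for large $n$. Hence some $e_i$ is below $e_*$, and (13) gives $e_k\lesssim\sqrt{\beta'}/T$.

For $C_1$ large, this means $e_k\le\epsilon/(2T)<\min_as_a$. So $\operatorname{rank}X_k\ge\operatorname{rank}P$. Finally, Lemma 3.1 gives

$$\|\bar X_k-M_\star\|_F\le4\sqrt{2r}\,e^{-\epsilon T/4}\le\epsilon/(2T),$$

which completes the proof of ii). ∎

### 4.2 The sharp threshold

**Theorem 4.2 (Sharp model consistency of DGD).** Fix $c\in(0,1)$ and put

$$\underline k=\frac{\tau}{\eta\,\delta\,\chi(\vartheta_r)} .$$

The following hold with probability tending to one.

i) We have $\operatorname{rank}X_k<r$ for all $k\le(1-c)\underline k$, and $\operatorname{rank}X_k=r$ for all $k$ with $(1+c)\underline k\le k\le\overline k$.

ii) Suppose that $\tau/\delta\to\infty$ and $|\vartheta_i-1|\ge c$ for all $i\le r$. Then the rule (5) gives $\hat k\le\overline k$, $\lambda_{\hat k}=(2+o(1))\delta$, and

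$$\operatorname{rank}X_{\hat k}=\#\{i:\vartheta_i>1\}.$$

In particular, $X_{\hat k}$ is model consistent if and only if $s_r(M)>\sigma\sqrt{n/p}$.

*Proof.* For $1\le k\le\overline k$ we have $s_{r+1}(O)\le\nu\le(1-\epsilon)\lambda_k$.

i) If $1\le k\le(1-c)\underline k$, then $k\le\overline k$, and Lemma 2.4 gives $s_r(O)\le(1-\epsilon)\lambda_k$. If $(1+c)\underline k\le k\le\overline k$, it gives $s_r(O)\ge(1+\epsilon)\lambda_k$. Apply the two parts of Theorem 4.1.

ii) By Chebyshev's inequality, $\|N\|_F=(1+o(\epsilon))\sqrt n\,\delta$ with probability tending to one. Also $Y_{k+1}-Y_k=\eta N+\frac\eta pP_\Omega(M-X_k)$. By Theorem 4.1 i) and $\sqrt{r/(np)}=o(\epsilon)$,

$$\frac{2(k+1)\|Y_{k+1}-Y_k\|_F}{\tau\sqrt n}=\frac{2(k+1)\eta\delta}\tau+o(\epsilon)$$

uniformly in $1\le k\le\overline k$. At $k=\overline k$ the main term exceeds $1-2\epsilon$, so $\hat k\le\overline k$. At $k=\hat k$ it is at least $1-4\epsilon$, so $\lambda_{\hat k}=(2+o(1))\delta$.

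By Lemma 2.4, $s_i(O)\le\nu$ if $\vartheta_i<1$, and $s_i(O)\ge(1-o(1))\chi(1+c)\delta$ if $\vartheta_i>1$. Since $\chi(1+c)>2$, Theorem 4.1 ii) applies at $\hat k$. ∎

The threshold cannot be improved by another method. The proof is the second moment argument for spiked models; see [21].

**Proposition 4.3 (Optimality).** Fix $\vartheta\in(0,1)$ and any matrix $M_0$, and put $a=\vartheta^2/(np)$. Consider two hypotheses.

- Under $\mathbb P_0$, $M=M_0$. Each noise entry is a standard Gaussian plus $\sqrt a$ times an independent random sign.
- Under $\mathbb P_1$, $M=M_0+\sqrt a\,uv^\top$, with $u,v$ independent and uniform on $\{\pm1\}^n$. The noise is standard Gaussian.

No test between them has both error probabilities tending to zero.

The added component is 1-incoherent and has singular value $\vartheta\delta$. Both noise laws satisfy (A2) with $b=2$. So the rank cannot be estimated consistently below the threshold, even if $\sigma$ is known up to a factor $1+1/(np)$.

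*Proof.* With $z=y-P_\Omega M_0$, the likelihood ratio is

$$\mathcal L=\mathbb E_{u,v}\prod_{(i,j)\in\Omega}\big(1+u_iv_j\tanh(\sqrt a\,z_{ij})\big).$$

Under $\mathbb P_0$, each observed hyperbolic tangent has mean zero and second moment $q\le a(1+a)$. The product of two independent uniform sign vectors is again uniform. Hence

$$\mathbb E_0\mathcal L^2=\mathbb E\prod_{i,j}(1+pq\,u_iv_j)\le\mathbb E\exp\Big(pq\sum_iu_i\sum_jv_j\Big)\le\big(1-(npq)^2\big)^{-1/2}.$$

The last step bounds the moments of signs by those of Gaussians. The right side stays bounded, since $npq\le\vartheta^2(1+a)$. By Cauchy–Schwarz, $\mathbb P_0(A)\to0$ implies $\mathbb P_1(A)\to0$ for any events $A$. ∎

## 5 Characterization of the regularization error

Theorem 4.1 transfers the risk of hard thresholding [14] to matrix completion. The contour argument below makes the formula uniform in the condition number.

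**Theorem 5.1 (Exact regularization error).** Under the hypotheses of Theorem 4.2 ii), with probability tending to one,

$$\|X_{\hat k}-M\|_F^2=\frac{\sigma^2n}p\Big(\sum_{\vartheta_i>1}\big(2+3\vartheta_i^{-2}\big)+\sum_{\vartheta_i<1}\vartheta_i^2+o(r)\Big).$$

*Proof.* Let $O_\star$ keep the singular values of $O$ above $\lambda_{\hat k}$, and put $T=\hat k\eta\sim\tau/(2\delta)\to\infty$. Every retained value exceeds $\lambda_{\hat k}$ by a fixed factor. By Lemma 3.1, the corresponding singular value of $\bar X_{\hat k}$ differs from it by at most $4\tau e^{-c'T}=o(\delta)$, for some fixed $c'>0$. With Theorem 4.1 ii), this gives $\|X_{\hat k}-O_\star\|_F=o(\sqrt r\,\delta)$. It remains to compute $\|O_\star-M\|_F^2$.

Pass to dilations, scale so that $\delta=1$, and fix $z_0\in(2,\chi(1+c))$. The circle $|z|=z_0$ encloses the spectrum of $N$ and exactly the discarded eigenvalues of $O$. Since $M-O_\star=(O-O_\star)-N$, the Woodbury identity gives

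$$M-O_\star=\frac1{2\pi\mathrm i}\oint_{|z|=z_0}z\,R(z)U\big(\Lambda^{-1}-U^\top R(z)U\big)^{-1}U^\top R(z)\,dz .$$

The function $m$ maps the circle to a clockwise curve inside the unit disc. This curve encloses $0$, and it encloses $a=\pm1/\vartheta_i$ exactly when $\vartheta_i>1$. Its distance from all these points is bounded below.

We may therefore square the formula, take the trace and substitute (4). Using $t^2/(1-t)^2=\sum_{j\ge2}(j-1)t^j$ with $t=m(z)m(z')$, we obtain

$$\|M-O_\star\|_F^2=\sum_{a=\pm1/\vartheta_i}\ \sum_{j\ge2}(j-1)I_j(a)^2+o(r),$$

where

$$I_j(a)=\frac1{2\pi\mathrm i}\oint\frac{z\,m(z)^j}{a-m(z)}\,dz=\frac1{2\pi\mathrm i}\oint\frac{m^{j+1}-m^{j-3}}{m-a}\,dm .$$

The last integral is counterclockwise, and we used $z\,dz=(m-m^{-3})\,dm$.

If $|a|>1$, then $I_2=1/a$ and all other $I_j$ vanish. The contribution is $a^{-2}$.

If $|a|<1$, then $I_2=a^3$ and $I_j=a^{j-3}(a^4-1)$ for $j\ge3$. The contribution is

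$$a^6+(1+a^2)^2(2-a^2)=2+3a^2 .$$

Undoing the dilation divides the total by two. ∎

**Remark 5.2.** If $\vartheta_r\to\infty$, however slowly, the squared error is $(2+o(1))nr\sigma^2/p$. To leading order this is the error of least squares on the true tangent space [9]. In [8] this value is reached by debiasing, under a bound on the condition number and a stronger signal condition.

## 6 Conclusions

For matrix completion, early-stopped dual gradient descent recovers the model down to the information-theoretic threshold $s_r(M)=\sigma\sqrt{n/p}$. It needs neither the rank nor the noise variance, and it tolerates any condition number.

The sample size in (A3) is nearly linear in $n$ for small rank, but its powers of $r$ and $\log n$ are not optimal. We have not analysed the iterates after $\overline k$, the critical case $\vartheta_r\to1$, or the accelerated method of [1].
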